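# Split, Sketch and Correct: Optimal One-Round Estimation of Distributed Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrix factor model for $T$ observations of a $p\times q$ matrix whose columns are spread over $s$ nodes, each sending one message to a server. With $m=q/s$ columns per node, Jiang, Li and Gao (2026) estimate the row loadings with squared error of order $1/(mT)+1/p^2$. We first reduce this to $1/(qT)+1/(pT)^2+1/(pm)^2$ with messages of the same order of length. We then correct the remaining bias by shared random sketches over time. For $s\le p^2$, messages of $O(p+T/m)$ numbers give the rate $1/(qT)+1/(pT)^2+1/(pq)^2$ of the projected estimator on the pooled data. A node may hold a single column, or carry no signal. Finally, under growth conditions on the dimensions, we show that the minimax rate with $B\gtrsim p\log(pqT)$ bits per node is
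$$\frac1{qT}+\frac1{p^2q^2}+\min\Big\{\frac1{p^2m^2},\frac1{qmB}\Big\},$$
with no logarithmic gap. The upper bounds extend to unit-root factors.

## 1 Introduction

Factor models describe a large panel of time series through a few latent processes. For matrix-valued observations, the model of Wang, Liu and Chen (2019) assigns separate loadings to rows and columns. Its row loadings can be estimated by the $\alpha$-PCA of Chen and Fan (2023). Yu et al. (2022) showed that the case $\alpha=0$ has squared error $O_p\{1/(qT)+1/p^2\}$, and that projecting on the estimated column space improves this to $O_p\{1/(qT)+1/(pT)^2+1/(pq)^2\}$. The squared bias $1/(pq)^2$ also appears in the recent bounds for iterative projection of Chen et al. (2026). These methods need all the data in one place.

When data are dispersed, a common approach is to average local eigenprojections (Fan et al., 2019). Related procedures exist for hierarchical factor models (Gao and Tsay, 2023), tensor PCA (Chen et al., 2025) and tensor factor models under privacy constraints (Cen, Wang and Cho, 2026). The closest work is Jiang, Li and Gao (2026), henceforth JLG. Their dPCA splits the columns among nodes and averages the local $\alpha$-PCA projections. Their Theorem 1 gives the rate $1/(\underline mT)+1/p^2$, where $\underline m$ is the smallest block size. It requires every block to grow and to load on every column factor.

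Both terms exceed their pooled counterparts. JLG remark, without derivation, that the nodes could use the projected estimator instead. Local projection, however, cannot remove the whole gap. A node with $pm$ series cannot distinguish a rotation of the loadings by an angle of order $1/(pm)$ from a weak correlation in its noise. Only covariances between nodes separate the two.

We recover this information in one round. The projected second-moment matrix equals a sum of local matrices minus a residual matrix. Only the residual involves products across nodes. It contains almost no signal, so a few random combinations of the time points estimate it accurately.

Several of our devices are borrowed. The projection is due to Yu et al. (2022). Subtracting a trailing eigenvalue to limit rank is used by Liberty (2013). Unbiased sampling of spectral components follows Wang et al. (2018), and treating a leading part exactly while sketching the rest follows Meyer et al. (2021). We round stochastically as in Alistarh et al. (2017). Our lower bound builds on work on communicating correlations (Hadar et al., 2019). Its contraction step is a version of the conditional strong data processing inequality of Rahmani, Yassaee and Aref (2025), which we derive from the inequality of Talagrand (1996).

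We make three contributions. First, we improve both terms in Theorem 1 of JLG, for arbitrary partitions, and attain the pooled rate in one round. Second, we determine the minimax trade-off between message length and accuracy. Third, we obtain faster rates for unit-root factors.

Section 2 describes the estimators, Section 3 gives their properties, Section 4 treats unit roots, and Section 5 concludes. Proofs are in the Appendix. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\lambda_j(\cdot)$ and $\sigma_j(\cdot)$ for the $j$th largest eigenvalue and singular value, and $x_+=\max(x,0)$.

## 2 Model and Methodology

### 2.1 Model Setting

Consider
$$Y_t=RF_tC^\top+E_t,\qquad t=1,\dots,T,$$
where $R\in\mathbb R^{p\times k}$ and $C\in\mathbb R^{q\times r}$ are deterministic, and $k,r$ are fixed and known. By redefining $F_t$, we take $R^\top R=pI_k$ and $C^\top C=qI_r$.

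Node $i\le s$ holds the $p\times m_i$ blocks $Y_{it}=RF_tC_i^\top+E_{it}$, where $\sum_im_i=q$. Let $\underline m$, $\overline m$ and $m=q/s$ be the smallest, largest and average block sizes. As in JLG, $R$ is estimated from this column partition. Estimation of $C$ from a row partition follows by transposition.

For an estimator with $\hat R^\top\hat R=pI_k$, the loss is
$$\ell(\hat R)=\frac1p\|\hat R-RH\|_F^2=\frac12\Big\|\frac{\hat R\hat R^\top}p-\frac{RR^\top}p\Big\|_F^2,\qquad H=\frac{R^\top\hat R}p.$$
The matrix $H$ is asymptotically orthogonal whenever $\ell(\hat R)\to0$.

### 2.2 Estimation Procedure with Short Messages

Each node first filters its columns. Fix an integer $d\ge r$, let $\psi(x)=\min(1,x_+)$ act on eigenvalues, and put
$$K_i=\frac1{pm_iT}\sum_tY_{it}^\top Y_{it},\qquad \Phi_i=\psi\{K_i-\lambda_{d+1}(K_i)I\},\qquad x_{it}=\frac{Y_{it}\Phi_i}{\sqrt{pqT}}.$$
Here $\lambda_{d+1}(K_i)=0$ if $m_i\le d$. Thus $0\preceq\Phi_i\preceq I$ and $\operatorname{rank}\Phi_i\le d$. With eigenvalues in decreasing order, write
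$$G_i=\sum_tx_{it}x_{it}^\top=\sum_j\lambda_{ij}v_{ij}v_{ij}^\top,\qquad G_i^{[k]}=\sum_{j\le k}\lambda_{ij}v_{ij}v_{ij}^\top.$$

A factor that is weak at node $i$ may be missing from $G_i^{[k]}$, so the node also samples from the rest of the spectrum. For $\tau\ge0$ and $j>k$, set
$$\mu_j=(\lambda_{ij}-\tau)_+,\qquad S_i(\tau)=\sum_{j>k}\mu_j^2,\qquad \pi_j=\mu_j^2/S_i(\tau).$$
Let $z_i(\tau)$ equal $(\mu_j/\pi_j)^{1/2}v_{ij}$ with probability $\pi_j$, or zero if $S_i(\tau)=0$. All draws are independent given the data.

Let $\tau_i$ minimize $s\tau^2+S_i(\tau)$ over $\tau\ge0$. The server forms
$$\hat G=\sum_i\big\{G_i^{[k]}+z_i(\tau_i)z_i(\tau_i)^\top\big\}.\tag{2.1}$$
Its leading $k$ eigenvectors $\hat U_1$ give $\hat R_1=\sqrt p\,\hat U_1$. Each node sends $k+1$ vectors in $\mathbb R^p$.

### 2.3 Estimation Procedure with Bias Correction

Let $x_t=(x_{1t},\dots,x_{st})$. For a projection $I-Q$ on an estimated column space,
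$$\sum_tx_t(I-Q)x_t^\top=\sum_iG_i-\sum_tx_tQx_t^\top.$$
To estimate the last sum, the nodes share independent standard normal variables $\omega_{lt}$, independent of the data and of the other draws.

**Algorithm 1** (input: an integer $L\ge1$).

1. Node $i$ sends the message of Section 2.2, independent copies $z_{i1},\dots,z_{iL}$ of $z_i(0)$, and the sketches $\tilde x_{il}=\sum_t\omega_{lt}x_{it}$ for $l\le L+r$.
2. The server computes $\hat U_1$ and $\tilde x_l=(\tilde x_{1l},\dots,\tilde x_{sl})$.
3. It stacks $\hat U_1^\top\tilde x_{L+1},\dots,\hat U_1^\top\tilde x_{L+r}$ into a $kr\times q$ matrix $\mathcal H$. It takes the leading $r$ right singular vectors $\hat V$, omitting any with singular value zero, and sets $\hat Q=I-\hat V\hat V^\top$.
4. It returns $\hat R_2$, equal to $\sqrt p$ times the leading $k$ eigenvectors of
$$\hat M=\sum_iG_i^{[k]}+\frac1L\sum_{l=1}^L\Big(\sum_iz_{il}z_{il}^\top-\tilde x_l\hat Q\tilde x_l^\top\Big).\tag{2.2}$$

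Node $i$ expresses the rows of its sketches in an orthonormal basis of the range of $\Phi_i$. This leaves (2.2) unchanged, and the basis need not be sent. Each sketch then has at most $pd$ entries, so the whole message has $O(pL)$ numbers.

## 3 Theoretical Properties

Throughout, $\kappa\ge1$ is a constant.

**Assumption 1.** Every row of $C$ has squared norm at most $\kappa$. With probability tending to one, the eigenvalues of $T^{-1}\sum_tF_tF_t^\top$ and $T^{-1}\sum_tF_t^\top F_t$ lie in $[1/\kappa,\kappa]$.

**Assumption 2.** Let $\mathcal E=\operatorname{vec}(E_1,\dots,E_T)$. For some $\sigma^2\in(0,\kappa]$, conditionally on the factors,
$$\mathbb E\mathcal E=0,\qquad \operatorname{Cov}(\mathcal E)\preceq\sigma^2I,\qquad \operatorname{Var}(\mathcal E^\top A\mathcal E)\le\kappa\sigma^4\|A\|_F^2\quad\text{for all }A.$$

**Assumption 3.** The integer $d\ge r$ is fixed, and $\max(d,\underline m)\ge2\kappa\sigma^2$.

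Assumption 1 imposes no rank condition on the blocks $C_i$ and does not require distinct eigenvalues. Assumption 2 allows heteroskedasticity and weak dependence across rows, columns, nodes and time. By the Schur test, it holds for centered noise independent of the factors whose second and fourth cumulants are uniformly absolutely summable with one index fixed.

Our noise conditions and those of JLG are not nested. We need neither stationarity, mixing nor eighth moments, but we control all quadratic forms and condition on the factors. If $\underline m\to\infty$, as in JLG, Assumption 3 eventually holds with $d=r$.

**Theorem 1.** *Under Assumptions 1–3, for any partition, as $p,q\to\infty$,*
$$\ell(\hat R_1)=O_p\Big(\frac{\sigma^2}{qT}+\frac{\sigma^4}{p^2T^2}+\frac{\sigma^4}{p^2m^2}\Big).$$

**Theorem 2.** *Under the same conditions, for any $L\ge1$,*
$$\ell(\hat R_2)=O_p\Big\{\frac{\sigma^2}{qT}+\sigma^4\Big(\frac1{p^2T^2}+\frac1{p^2q^2}+\frac s{p^2qT}+\frac1{pqmL}\Big)\Big\}.$$
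*In particular, if $s\le p^2$ and $L=\lceil T/(pm)\rceil$, each node sends $O(p+T/m)$ numbers and*
$$\ell(\hat R_2)=O_p\Big(\frac1{qT}+\frac1{p^2T^2}+\frac1{p^2q^2}\Big).$$

**Table 1.** Rates for equal blocks and $s\le p^2$.

| Estimator | Numbers sent per node | Rate |
|---|---|---|
| Pooled $\alpha$-PCA ($\alpha=0$) | all data | $\frac1{qT}+\frac1{p^2}$ |
| Pooled projection (Yu et al.) | all data | $\frac1{qT}+\frac1{p^2T^2}+\frac1{p^2q^2}$ |
| dPCA (JLG) | $O(p)$ | $\frac1{mT}+\frac1{p^2}$ |
| $\hat R_1$ | $O(p)$ | $\frac1{qT}+\frac1{p^2T^2}+\frac1{p^2m^2}$ |
| $\hat R_2$ | $O(p+T/m)$ | $\frac1{qT}+\frac1{p^2T^2}+\frac1{p^2q^2}$ |

**Remark 1.** The term $1/p^2$ for dPCA is a real bias. Take $k=r=1$, $C=\mathbf 1$, standard normal factors, $u=R/\sqrt p$ and a unit vector $v\perp u$. Let the noise columns be i.i.d. with covariance $\Sigma=I+(uv^\top+vu^\top)/2$. As $T\to\infty$ with $p,q$ fixed, every local $\alpha$-PCA matrix tends to $uu^\top+\Sigma/p$. Its leading eigenvector makes the angle $\frac12\arctan(1/p)$ with $u$.

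We now count bits. In a *one-round $B$-bit protocol*, each node sends a prefix-free message of expected length at most $B$. The message may depend on the node's data and on shared and private randomness. The server computes $\hat R$ from the messages and the shared randomness.

Let $\mathcal P$ be the class of laws that satisfy Assumption 2 with $\sigma^2=\kappa$, the row bound in Assumption 1, and $\mathbb E\|F_t\|_F^2\le\kappa$, and under which the eigenvalue bounds in Assumption 1 fail with probability at most $\kappa/T$. We take $\kappa$ sufficiently large in terms of $k,r$. The positive constants $c_0,c_1$ below depend only on $k,r,\kappa$.

**Theorem 3.** *Let $p\ge\max(46,2k)$ and $q\ge r$. For every partition and every one-round $B$-bit protocol, there is a law in $\mathcal P$, Gaussian and i.i.d. over time, under which*
$$\ell(\hat R)\ge c_0\Big[\frac1{qT}+\frac1{p^2q^2}+\frac1{\overline m^2}\min\Big\{\frac1{p^2},\frac1{sB}\Big\}\Big]$$
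*with probability at least $1/2$.*

**Theorem 4.** *Let $p,q,T\to\infty$ with $s\le p^2$, $q\le p^2T$ and $\log(pqT)\le p$. If $B\ge c_1p\log(pqT)$, a quantized version of $\hat R_1$ or $\hat R_2$ is a one-round $B$-bit protocol with*
$$\ell(\hat R)=O_p\Big(\frac1{qT}+\frac1{p^2q^2}+\min\Big\{\frac1{p^2m^2},\frac1{qmB}\Big\}\Big)$$
*uniformly over $\mathcal P$. If $\overline m=O(m)$, this is the minimax rate.*

**Remark 2.** (i) In the setting of Theorem 4 with $\overline m=O(m)$, suppose $1/(pm)^2$ is of larger order than the pooled rate. Then the pooled rate is attainable if and only if $B$ is at least of order $\min(T/m,sp^2)$.

(ii) For example, let $q=p$, $T=p^2$ and $m=p^{1/4}$. The rates for dPCA, $\hat R_1$ and $\hat R_2$ are $p^{-2}$, $p^{-5/2}$ and $p^{-3}$. For the last rate, order $p^{7/4}$ bits per node are necessary and sufficient, while each node stores $p^{13/4}$ numbers.

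## 4 Extension to Unit-Root Nonstationary Time Series

Since the proofs condition on the factor path, stochastic trends only change the effective noise level.

**Assumption 4.** The rows of $C$ are bounded. The matrices $T^{-2}\sum_tF_tF_t^\top$ and $T^{-2}\sum_tF_t^\top F_t$, and their inverses, are $O_p(1)$.

The factor condition holds when $T^{-1/2}\operatorname{vec}F_{\lfloor T\cdot\rfloor}$ converges weakly to a nondegenerate Brownian motion.

**Theorem 5.** *Under Assumptions 2 and 4, apply Algorithm 1 to $Y_t/\sqrt T$ with $d=r$ and $L=1$. For any partition, as $p,q,T\to\infty$,*
$$\ell(\hat R_2)=O_p\Big(\frac1{qT^2}+\frac1{p^2mT^3}+\frac1{p^2T^4}\Big).$$

**Remark 3.** Theorem 6 of JLG gives $1/(\underline mT^2)+1/(p^2T^2)$. If $q\le p^2T$, Theorem 5 gives $1/(qT^2)$ for any number of nodes, with $O(p)$ numbers per node.

## 5 Concluding Remarks

Splitting a matrix factor model across nodes enlarges the bias caused by cross-sectionally correlated noise. We have shown that one round of sketches removes this enlargement, and we have found the number of bits required. The lower bound concerns one-round protocols on the column partition. It does not cover interaction, or estimators of $R$ that also use a row-partitioned copy of the data. We do not claim optimality outside the range of Theorem 4.

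## References

Alistarh, D., Grubic, D., Li, J., Tomioka, R. and Vojnovic, M. (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.

Cen, Z., Wang, F. and Cho, H. (2026). Federated estimation of loading spaces in tensor factor models under differential privacy. arXiv:2611.01903.

Chen, B., Han, Y., Ji, T. and Xu, K. (2026). Estimation and inference for matrix factor models with unknown loading groups. arXiv:2612.15700.

Chen, E., Chen, X., Jing, W. and Zhang, Y. (2025). Distributed tensor principal component analysis with data heterogeneity. *J. Amer. Statist. Assoc.*

Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. *J. Amer. Statist. Assoc.* 118, 1038–1055.

Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47, 3009–3031.

Gao, Z. and Tsay, R. S. (2023). Divide-and-conquer: A distributed hierarchical factor approach to modeling large-scale time series data. *J. Amer. Statist. Assoc.* 118, 2698–2711.

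Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

Jiang, H., Li, Y. and Gao, Z. (2026). Split-and-conquer: Distributed factor modeling for high-dimensional matrix-variate time series. arXiv:2601.11091.

Liberty, E. (2013). Simple and deterministic matrix sketching. *KDD*.

Meyer, R. A., Musco, C., Musco, C. and Woodruff, D. P. (2021). Hutch++: Optimal stochastic trace estimation. *SOSA*.

Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 587–600.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208, 231–248.

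Wang, H., Sievert, S., Liu, S., Charles, Z., Papailiopoulos, D. and Wright, S. (2018). ATOMO: Communication-efficient learning via atomic sparsification. *NeurIPS*.

Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229, 201–217.

## Appendix A: Proof of Theorems

### A.1 Notation and lemmas

For the error bounds we condition on a factor path satisfying Assumption 1. We write $X\lesssim a$ for $X=O_p(a)$, and $c$ for positive constants depending only on $k,r,d,\kappa$. Markov's inequality, including its conditional form, is used without comment. Put
$$\nu=\frac{\sigma^2}{pqT},\qquad \eta=\nu q,\qquad \rho=\nu pT,\qquad \delta=\nu sT,$$
$$\epsilon=\nu p+\nu^2T^2+\eta^2+\eta\delta,\qquad \beta=\epsilon+\rho\delta,\qquad \gamma=\nu p+\eta+\delta.$$
All these tend to zero. The rates in Theorems 1 and 2 are of the orders $\epsilon+\delta^2$ and $\epsilon+\beta/L$.

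The quantities $\nu pqT$, $p\eta$ and $p\delta$ are at most $\kappa$. Together with $p\sqrt s\le p^2+s$, $pq^{3/2}\le q^2+p^2q$ and $s\sqrt q\le q\sqrt s$, this gives
$$\eta\rho\sqrt s\lesssim\epsilon,\qquad \gamma\nu(q+p\sqrt q)\lesssim\epsilon,\qquad (\rho+\eta)\gamma\lesssim\beta,\qquad \min(p,T)\beta\to0.\tag{A1}$$

For sequences of matrices $a=(a_t)$ and $b=(b_t)$, define
$$|a|^2=\sum_t\|a_t\|_F^2,\qquad \langle a,b\rangle=\sum_ta_tb_t^\top,\qquad \Gamma(a)=\sum_ta_t^\top a_t,$$
$$[a,b]^2=\sum_{t,u}\|a_tb_u^\top\|_F^2=\operatorname{tr}\{\Gamma(a)\Gamma(b)\}.$$
Then $[a,b]$ is a seminorm in each argument, and $[a,b]^2\le\|\Gamma(a)\|\,|b|^2\le|a|^2|b|^2$. Matrices multiply sequences termwise.

A sketch is $\tilde a=\sum_t\omega_ta_t$ with i.i.d. standard normal $\omega_t$. The variance formula for Gaussian quadratic forms gives
$$\mathbb E\,\tilde a\tilde b^\top=\langle a,b\rangle,\qquad \mathbb E\|\tilde a\tilde b^\top-\langle a,b\rangle\|_F^2\le2[a,b]^2.\tag{A2}$$

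Set $U=R/\sqrt p$, $V=C/\sqrt q$, $A_t=F_t/\sqrt T$, $e_t=E_t/\sqrt{pqT}$ and $\Phi=\operatorname{diag}(\Phi_i)$. Then
$$x_t=UA_tD^\top+n_t,\qquad D=\Phi V,\qquad n=e\Phi.$$
Define the deterministic matrix $\bar\Phi$ like $\Phi$, with $\bar K_i=\mathbb EK_i$ in place of $K_i$. Put $\Delta=\Phi-\bar\Phi$, $\bar n=e\bar\Phi$ and $w=e\Delta$, so that $n=\bar n+w$. A subscript $i$ selects the block of node $i$. The columns of $U_\perp$ complete $U$ to an orthonormal basis.

**Lemma 1.** *Let $X$ and $X'$, of sizes $a\times j$ and $a'\times j$, be images of $e$ under deterministic linear maps of Euclidean operator norm at most one. Then*
$$\|\mathbb EXX'^\top\|\le\nu j,\qquad \mathbb E\|XX'^\top-\mathbb EXX'^\top\|_F^2\le\kappa\nu^2aa'j,$$
$$\|X\|^2\lesssim\nu(j+a\sqrt j),\qquad \mathbb E(\|X\|_F^2-2\nu aj)_+\le\kappa\nu.$$

*Proof.* For unit vectors $u,u'$, the variable $u^\top XX'^\top u'$ is a sum of $j$ products of centered variables with variances at most $\nu$. This gives the first bound. Each entry of $XX'^\top$ is a quadratic form in $e$ whose matrix has rank at most $j$ and norm at most one. This gives the second, and the third follows.

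Applied to $\operatorname{vec}(X)^\top$, the first two bounds show that $\|X\|_F^2$ has mean at most $b=\nu aj$ and variance at most $\kappa\nu b$. Now apply $(y-b)_+\le y^2/(4b)$ to its centered version. ∎

Since $\operatorname{rank}\bar\Phi_i\le d$, we may treat each block of $\bar n_t$ as having $d$ columns when applying Lemma 1.

**Lemma 2.** *We have $\mathbb E\|\Delta_i\|_F^2\le c\eta$ for all $i$, and*
$$\|\Delta V\|_F^2+\|(\Phi^2-\bar\Phi^2)V\|_F^2+|w|^2\lesssim\eta.$$
*Moreover, $\sigma_r(D)\ge1/(8\kappa^3)$ with probability tending to one.*

*Proof.* Each entry of $(m_i/q)(K_i-\bar K_i)$ consists of linear forms in $e$ with variance at most $c\nu/q$, and a quadratic form with variance at most $\kappa\nu^2pT\le c\nu/q$. Hence $\mathbb E\|K_i-\bar K_i\|_F^2\le c\eta$.

Let $\lambda,\bar\lambda$ be the two subtracted eigenvalues. Suppose $\lambda\ge\bar\lambda$; the other case is symmetric. A 1-Lipschitz function of symmetric matrices is 1-Lipschitz in Frobenius norm, so
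$$\|\psi(K_i-\lambda I)-\psi(\bar K_i-\lambda I)\|_F\le\|K_i-\bar K_i\|_F.$$
Also, $\psi(\bar K_i-\lambda I)-\bar\Phi_i$ has rank at most $d$ and norm at most $\lambda-\bar\lambda\le\|K_i-\bar K_i\|$. This proves the first claim.

The bounds involving $V$ follow from $\|V_i\|^2\le\kappa m_i/q$ and $\|\Phi_i^2-\bar\Phi_i^2\|_F\le2\|\Delta_i\|_F$. Since $\|\Delta_i\|\le1$,
$$|w_i|^2\le2\rho m_i\|\Delta_i\|_F^2+(|e_i|^2-2\rho m_i)_+.$$
Lemma 1 then gives $\mathbb E|w|^2\le c(\rho q\eta+s\nu)\le c\eta$.

Finally, $\bar K_i$ is the sum of $m_i^{-1}C_i\Gamma(A)C_i^\top$ and a matrix between $0$ and $(\sigma^2/m_i)I$. Thus $\|\bar K_i\|\le2\kappa^2$, and $\bar\lambda\le1/(2\kappa)$ by Assumption 3. It follows that $\bar\Phi_i\succeq\{\bar K_i-I/(2\kappa)\}/(2\kappa^2)$. For a unit vector $a$, we have $\sum_i\|C_ia\|^2=q$, so Cauchy–Schwarz yields
$$\|\bar\Phi Va\|\ge a^\top V^\top\bar\Phi Va\ge\frac1{2\kappa^2}\Big(\sum_i\frac{\|C_ia\|^4}{\kappa m_iq}-\frac1{2\kappa}\Big)\ge\frac1{4\kappa^3}.$$
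The last claim follows because $\|\Delta V\|=o_p(1)$. ∎

**Lemma 3.**

(a) *$|n|^2\lesssim p\delta+\eta\lesssim1$, $\ |U^\top n|^2\lesssim\gamma$, and $\max_i|n_i|^2+|nD|^2\lesssim\rho+\eta$.*

(b) *$[n,U^\top n]^2\lesssim\beta$, $\ [n,n]^2\lesssim p\beta$, and $[n,n]+\|\langle n,n\rangle\|=o_p(1)$.*

(c) *$\sum_iS_i(2d\nu T)\lesssim\epsilon$ and $\sum_iS_i(0)\lesssim\beta$.*

*Proof.* (a) The first two bounds follow from $n=\bar n+w$, second moments and Lemma 2. By Lemma 1,
$$\max_i|\bar n_i|^2\le2d\rho+\sum_i(|\bar n_i|^2-2d\rho)_+\lesssim\rho+\eta.$$
For the last bound, use $|nD|\le|e\bar\Phi^2V|+|e|\,\|(\Phi^2-\bar\Phi^2)V\|$.

(b) Let $\Omega$ be $U$ or $I_p$, and let $j$ be its number of columns. Stack the $\bar n_t$, and the $\Omega^\top\bar n_t$, vertically. Lemma 1 gives
$$[\bar n,\Omega^\top\bar n]^2\lesssim jT\nu^2s^2+\nu^2pjT^2s\le j\beta,\qquad \|\Gamma(\bar n)\|\lesssim\eta+\rho\sqrt s.$$
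The squares of the terms involving $w$ are at most $\|\Gamma(\bar n)\|\,|w|^2+|w|^4\lesssim\epsilon$, by (A1). This proves the first two bounds. Lemma 1 also gives
$$[n,n]^2\le\|\Gamma(e)\|_F^2\lesssim\rho+\eta\to0,\qquad \|\langle n,n\rangle\|\le\|\langle e,e\rangle\|\lesssim\nu(qT+p\sqrt{qT})\to0.$$

(c) The signal in $(x_{i1},\dots,x_{iT})$ has rank at most $k$. Hence $\lambda_{i,k+j}\le\lambda_j(\langle n_i,n_i\rangle)$ by Weyl's inequality. Furthermore,
$$\langle n_i,n_i\rangle\preceq2d\nu TI+\Psi_i,\qquad \Psi_i=2\{\langle\bar n_i,\bar n_i\rangle-\mathbb E\langle\bar n_i,\bar n_i\rangle\}+2\langle w_i,w_i\rangle.$$
Therefore
$$\sum_iS_i(2d\nu T)\le\sum_i\|\Psi_i\|_F^2\lesssim s\nu^2p^2T+|w|^4\lesssim\epsilon.$$
The second bound follows since $sp(\nu T)^2=\rho\delta$. ∎

Let $\bar W=\bar\Phi^2V$. Call a random $q\times r$ matrix *admissible* if it equals $\bar WJ+\Theta$ with $\|J\|\lesssim1$ and $\|\Theta\|_F^2\lesssim\gamma$. It may depend arbitrarily on the noise. Define the linear map $\mathcal T(\Pi)=\sum_te_t\Pi e_t^\top U$.

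**Lemma 4.** *For admissible $W$,*
$$\|\langle eW,A\rangle\|_F^2+\|\mathcal T(WW^\top)\|_F^2\lesssim\epsilon.$$
*In addition, $\|\mathcal T(\Phi^2)\|_F^2\lesssim\epsilon+\delta^2$.*

*Proof.* Put $Z_{ab}=\sum_t(A_t)_{ab}e_t$. Column $a$ of $\langle eW,A\rangle$ is $\sum_bZ_{ab}W_{\cdot b}$. By Lemma 1, $\|Z_{ab}\bar W\|_F^2\lesssim\nu p$ and $\|Z_{ab}\|^2\lesssim\nu(q+p\sqrt q)$. The bound on $\langle eW,A\rangle$ follows from (A1).

Write $\mathcal T=\bar{\mathcal T}+\mathcal T^\circ$, where the deterministic map $\bar{\mathcal T}$ is the expectation of $\mathcal T$. For every $\Pi\succeq0$ and deterministic unit vectors $a,b$, Lemma 1 gives
$$\|\bar{\mathcal T}(\Pi)\|\le\nu T\operatorname{tr}\Pi,\qquad \mathbb E\|\mathcal T^\circ(ab^\top)\|_F^2\le c\nu\rho.\tag{A3}$$
Thus $\|\bar{\mathcal T}(WW^\top)\|_F^2\lesssim\nu^2T^2$. Expanding in the $r$ columns of $\bar W$ gives $\|\mathcal T^\circ(\bar WJJ^\top\bar W^\top)\|_F^2\lesssim\nu\rho\lesssim\epsilon$.

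The squared Hilbert–Schmidt norm of $\mathcal T^\circ$ is $\lesssim q^2\nu\rho\lesssim\eta$, while $\|WW^\top-\bar WJJ^\top\bar W^\top\|_F^2\lesssim\gamma$. The remainder therefore contributes $\lesssim\eta\gamma\lesssim\epsilon$.

For $\Phi^2$, (A3) gives $\|\bar{\mathcal T}(\Phi^2)\|\le d\delta$. Lemma 1 gives $\|\mathcal T^\circ(\bar\Phi^2)\|_F^2\lesssim\nu^2psT\lesssim\epsilon$. The restriction of $\mathcal T^\circ$ to diagonal block $i$ has expected squared Hilbert–Schmidt norm at most $cm_i^2\nu\rho$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb E\|\mathcal T^\circ(\Phi^2-\bar\Phi^2)\|_F\le c\sum_im_i\sqrt{\nu\rho\eta}\le c\eta.\qquad∎$$

**Lemma 5.** *Conditionally on the data, $z=z_i(\tau)$ satisfies*
$$0\preceq G_i-G_i^{[k]}-\mathbb Ezz^\top\preceq\tau I,$$
$$\mathbb E\|zz^\top U\|_F^2\le kS_i(\tau),\qquad \mathbb E\|z\|^4\le\min(p,dT)S_i(\tau).$$

*Proof.* We have $\mathbb Ezz^\top=\sum_{j>k}\mu_jv_{ij}v_{ij}^\top$, and $\mu_j^2/\pi_j=S_i(\tau)$ whenever $\mu_j>0$. Now use $\sum_j\|U^\top v_{ij}\|^2=k$ and $\operatorname{rank}G_i\le\min(p,dT)$. ∎

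**Lemma 6.** *Let $M_0=U\Sigma U^\top$ with $\Sigma\succeq gI$ and $g>0$. Let $M$ be symmetric with $\|M-M_0\|\le g/3$. Its leading $k$ eigenvectors $\hat U$ satisfy $\|U_\perp^\top\hat U\|_F\le(3/g)\|U_\perp^\top MU\|_F$.*

*Proof.* The diagonal matrix $\Lambda$ of leading eigenvalues satisfies $\Lambda\succeq(2g/3)I$, and $\|U_\perp^\top MU_\perp\|\le g/3$. Take Frobenius norms in
$$U_\perp^\top\hat U\Lambda=(U_\perp^\top MU)U^\top\hat U+(U_\perp^\top MU_\perp)U_\perp^\top\hat U.\qquad∎$$

Note that $\ell(\sqrt p\,\hat U)=\|U_\perp^\top\hat U\|_F^2$.

### A.2 Proof of Theorem 1

Let $G=\sum_iG_i=\langle x,x\rangle$ and $G_0=U(\sum_tA_tD^\top DA_t^\top)U^\top$. By Lemma 2, $\lambda_k(G_0)$ is bounded away from zero with probability tending to one. By Lemma 3(b),
$$\|G-G_0\|\le2\|G_0\|^{1/2}\|\langle n,n\rangle\|^{1/2}+\|\langle n,n\rangle\|=o_p(1).$$
Moreover,
$$U_\perp^\top GU=U_\perp^\top\{\langle e\Phi^2V,A\rangle+\mathcal T(\Phi^2)\}.$$
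The matrix $\Phi^2V$ is admissible by Lemma 2. Hence $\|U_\perp^\top GU\|_F^2\lesssim\epsilon+\delta^2$ by Lemma 4.

The choice of $\tau_i$ and Lemma 3(c) give
$$\Big(\sum_i\tau_i\Big)^2+\sum_iS_i(\tau_i)\le\sum_i\{s\tau_i^2+S_i(\tau_i)\}\le4d^2\delta^2+\sum_iS_i(2d\nu T)\lesssim\epsilon+\delta^2.$$
By Lemma 5 and conditional independence across nodes, $\|(\hat G-G)U\|_F^2\lesssim\epsilon+\delta^2$. Using also $S_i(\tau_i)\le S_i(0)$,
$$\|\hat G-G\|^2\lesssim\epsilon+\delta^2+\min(p,T)\beta\to0.$$
Lemma 6 completes the proof. ∎

### A.3 Proof of Theorem 2

*Step 1: the column space.* Write $\hat U_1=UJ_0+\Theta_0$ with $J_0=U^\top\hat U_1$. By Theorem 1, $\|\Theta_0\|_F^2\lesssim\epsilon+\delta^2\lesssim\gamma$, so $\sigma_k(J_0)\to1$ in probability. Lemma 3 and $p\delta^2\lesssim1$ give
$$|\hat U_1^\top n|^2\lesssim\gamma,\qquad [n,\hat U_1^\top n]^2\lesssim\beta+(\epsilon+\delta^2)[n,n]^2\lesssim\beta.$$

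We have $\mathcal H=\mathcal AD^\top+\Xi$, where $\mathcal A$ and $\Xi$ stack $J_0^\top\tilde A_l$ and $\hat U_1^\top\tilde n_l$ for $L<l\le L+r$. The sketch weights are independent of the data and of $\hat U_1$. Averaging over them, $\|\Xi\|_F^2$ and $|n\Xi^\top|^2$ have means $r|\hat U_1^\top n|^2$ and $r[n,\hat U_1^\top n]^2$. Therefore
$$\|\Xi\|_F^2\lesssim\gamma,\qquad |n\Xi^\top|^2\lesssim\beta.\tag{A4}$$

Clearly $\|\mathcal A\|\lesssim1$. To see that $1/\sigma_r(\mathcal A)\lesssim1$, take auxiliary independent $g_l\sim N(0,I_k)$, and let $\mathcal B$ be the $r\times r$ matrix with rows $g_l^\top\tilde A_l$.

The distance of row $l$ from the span of the others is at least $|g_l^\top\tilde A_la|$, where $a$ is a unit normal determined by those other rows. Given $a$, this is distributed as $\|\tilde A_la\|$ times an independent $|N(0,1)|$. Some coordinate of the Gaussian vector $\tilde A_la$ has variance at least $1/(k\kappa)$. Thus the reciprocal distances are $O_p(1)$.

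These reciprocals are the column norms of $\mathcal B^{-1}$. The claim follows from $\sigma_r(\mathcal A)\ge\sigma_k(J_0)\sigma_r(\mathcal B)/\max_l\|g_l\|$.

By Lemma 2 and (A4), $1/\sigma_r(\mathcal H)\lesssim1$. The singular value decomposition gives $\hat V=\mathcal H^\top J_2$ with $\|J_2\|\lesssim1$, so
$$\hat V=DJ_1+\Xi^\top J_2,\qquad J_1=\mathcal A^\top J_2.\tag{A5}$$
Since $\hat V$ has orthonormal columns and $\|D\|\le1$, we have $\sigma_r(J_1)\ge1-o_p(1)$. Multiplying (A5) by $\hat Q$ gives $\hat QD=-\hat Q\Xi^\top J_2J_1^{-1}$. From (A1), (A4), (A5) and Lemma 3(a),
$$\|\hat QD\|_F^2\lesssim\gamma,\qquad |n\hat V|^2\lesssim\rho+\eta+\beta,\qquad |n\hat QD|^2\lesssim|n\Xi^\top|^2+|n\hat V|^2\|\Xi\|^2\lesssim\beta.\tag{A6}$$

*Step 2: the conditional mean.* Condition on the data, $\hat U_1$ and $\hat V$. By Lemma 5 and (A2), $\hat M$ has mean $M=\langle x\hat V,x\hat V\rangle$.

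By (A6), $D^\top\hat V\hat V^\top D=D^\top D+o_p(1)$. As in A.2, it follows that $\|M-G_0\|=o_p(1)$. With $W=\Phi\hat V$,
$$U_\perp^\top MU=U_\perp^\top\{\langle eW\hat V^\top D,A\rangle+\mathcal T(WW^\top)\}.$$
Both $W$ and $W\hat V^\top D$ are admissible, by (A4), (A5) and Lemma 2. Lemma 4 gives $\|U_\perp^\top MU\|_F^2\lesssim\epsilon$.

*Step 3: the conditional variance.* Put $b=x\hat Q$. Under the same conditioning, Lemma 5 and (A2) give
$$\mathbb E\|U_\perp^\top(\hat M-M)U\|_F^2\le\frac1L\Big\{k\sum_iS_i(0)+2[n\hat Q,U^\top x]^2\Big\},$$
$$\mathbb E\|\hat M-M\|_F^2\le\min(p,dT)\sum_iS_i(0)+2[b,b]^2.$$
Here we used $U_\perp^\top x=U_\perp^\top n$ and $\hat Q^2=\hat Q$. By Lemma 3, (A1) and (A6),
$$[n\hat Q,U^\top x]\le[n,U^\top n]+|n\hat V|\,|U^\top n|+|n\hat QD|\,|A|\lesssim\sqrt\beta,$$
$$[b,b]=\|\Gamma(b)\|_F\le2|A|^2\|\hat QD\|^2+2[n,n]=o_p(1).$$
Consequently $\|\hat M-G_0\|=o_p(1)$ and $\|U_\perp^\top\hat MU\|_F^2\lesssim\epsilon+\beta/L$. Lemma 6 completes the proof. ∎

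### A.4 Proof of Theorem 3

*Step 1: reduction to information.* Let $h=\lfloor p/2\rfloor$. Choose $U_0=(u_1,\dots,u_k)$ and a $p\times h$ matrix $O$ such that $(U_0,O)$ has orthonormal columns. For $\zeta$ uniform on $\{\pm1\}^h$ and $0<\alpha\le1$, set
$$\theta=\alpha O\zeta/\sqrt h,\qquad R_\zeta=\sqrt p\,(u_1+\theta,u_2,\dots,u_k).$$

Fix $C$ with $C^\top C=qI$ and squared row norms at most $2r\le\kappa$. Rescaled coordinate vectors, repeated cyclically, provide such rows. Let $F=(F_t)$ have i.i.d. standard normal entries, independent of $\zeta$.

Given $\zeta$, the noise below is centered Gaussian and independent of $F$, with covariance between $I/2$ and $3I/2$. After moving the factor $\sqrt{1+\alpha^2}$ into the first row of $F_t$, these laws belong to $\mathcal P$ for large $\kappa$, by Chebyshev's inequality.

Let $\omega$ denote all randomness of the protocol, let $\mathcal M=(\mathcal M_1,\dots,\mathcal M_s)$ be the messages, and let $\mathcal I$ denote mutual information in nats. We claim that
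$$\mathcal I(\zeta;\mathcal M,\omega)\le h/32\quad\Longrightarrow\quad\mathbb P\{\ell(\hat R)>\alpha^2/32\}\ge1/2.\tag{A7}$$

The projection $P_\zeta$ on the span of $R_\zeta$ maps $u_1$ to $(u_1+\theta)/(1+\alpha^2)$. Hence $\|P_\zeta-P_{\zeta'}\|_F^2\ge\alpha^2d_H(\zeta,\zeta')/h$, where $d_H$ is Hamming distance. Let $P_{\hat\zeta}$ be nearest to $\hat R\hat R^\top/p$. Then $\ell(\hat R)\le\alpha^2/32$ implies $d_H(\hat\zeta,\zeta)\le h/4$.

If $\zeta$ and $\hat\zeta$ were independent, the last event would have probability at most $e^{-h/8}$, by Hoeffding's inequality. By data processing for relative entropy (Fano's argument), its actual probability is at most $(h/32+\log2)/(h/8)<1/2$, since $h\ge23$. This proves (A7).

*Step 2: hiding $\zeta$ from every node.* Put $\chi=\kappa p\overline m$, so that $\chi\ge\max(1,p\|C_i\|^2)$, and suppose $\alpha\le1/(4\chi)$. Given $\zeta$, let the $E_{it}$ be independent over $i,t$, with
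$$\operatorname{Cov}(\operatorname{vec}E_{it})=I-pC_iC_i^\top\otimes(u_1\theta^\top+\theta u_1^\top+\theta\theta^\top).\tag{A8}$$
The subtracted matrix has norm at most $2\chi\alpha\le1/2$. Then
$$\operatorname{Cov}(\operatorname{vec}Y_{it})=I+pC_iC_i^\top\otimes U_0U_0^\top,$$
so the data of any one node are independent of $\zeta$.

Fix $i$, and put $b_t=O^\top Y_{it}$ and $a_t=(I-OO^\top)Y_{it}$. The arrays $a$, $b$ and $\zeta$ are independent, and $b$ is standard Gaussian.

By Gaussian conditioning, the rows of all the $F_t$ are independent given $(a,b,\zeta)$. The conditional laws of rows $2,\dots,k$ depend only on $a$. The transposed first row of $F_t$ has conditional mean
$$\sqrt p\,C_i^\top(I+pC_iC_i^\top)^{-1}a_t^\top u_1+\alpha\sqrt{p/h}\;C_i^\top b_t^\top\zeta$$
and conditional covariance
$$(I+pC_i^\top C_i)^{-1}-p\alpha^2C_i^\top C_i\succeq\Big(\frac1{2\chi}-\frac1{16\chi}\Big)I\succeq\frac I{4\chi}.$$
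Writing $P_{a,b,\zeta}$ for the conditional law of $F$, we obtain
$$\operatorname{KL}(P_{a,b,\zeta}\,\|\,P_{a,b',\zeta})\le\frac{2\chi^2\alpha^2}h\sum_t\|(b_t-b'_t)^\top\zeta\|^2.\tag{A9}$$

*Step 3: the information in one message.* Let $\mu$ be the law of $b$ given $(\mathcal M_i,a,\omega)$, and let $\mathcal N$ be the standard Gaussian law. Under this conditioning, $\zeta$ remains uniform and independent of $b$.

Talagrand's (1996) inequality states that, in any dimension, there is a coupling of $b\sim\mu$ and $b'\sim\mathcal N$ with $\mathbb E|b-b'|^2\le2\operatorname{KL}(\mu\|\mathcal N)$.

The mixture $Q_a=\int P_{a,b',\zeta}\,\mathcal N(db')$ is the law of $F$ given $(a,\zeta)$. It does not depend on $\zeta$, because the covariance of the Gaussian pair $(F,a)$ does not. Apply joint convexity of relative entropy to the coupling, and use (A9) and $\mathbb E\zeta\zeta^\top=I$. This gives
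$$\mathbb E_\zeta\operatorname{KL}\Big(\int P_{a,b,\zeta}\,\mu(db)\,\Big\|\,Q_a\Big)\le\frac{4\chi^2\alpha^2}h\operatorname{KL}(\mu\|\mathcal N).$$

The left side bounds the information between $\zeta$ and $F$ under the conditioning. Moreover, $\mathbb E\operatorname{KL}(\mu\|\mathcal N)=\mathcal I(b;\mathcal M_i\mid a,\omega)\le B$, since the entropy of a prefix-free message is at most its expected length. As $\zeta$ is independent of $(\mathcal M_i,a,\omega)$,
$$\mathcal I(\zeta;\mathcal M_i\mid F,\omega)\le\mathcal I(\zeta;\mathcal M_i,a,F,\omega)=\mathcal I(\zeta;F\mid\mathcal M_i,a,\omega)\le\frac{4\chi^2\alpha^2B}h.$$

The messages are independent given $(\zeta,F,\omega)$, and $(F,\omega)$ is independent of $\zeta$. Therefore
$$\mathcal I(\zeta;\mathcal M,\omega)\le\sum_i\mathcal I(\zeta;\mathcal M_i\mid F,\omega)\le\frac{4\chi^2\alpha^2sB}h.$$
Thus (A7) applies with $\alpha^2=\chi^{-2}\min\{1/16,\ h^2/(128sB)\}$. This gives the third term of the theorem.

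*Step 4: the terms that do not involve communication.* Use (A8) for the whole of $E_t$, with $C$ in place of $C_i$ and $\alpha=1/(4pq)$. The pooled data are then independent of $\zeta$, and (A7) gives the second term.

With standard white noise, comparison with $\theta=0$ bounds the information in the data, given $F$, by $rpqT\alpha^2/2$. Taking $\alpha^2=h/(16rpqT)$ gives the first term.

Finally, choose the construction with the largest $\alpha$, and a value of $\zeta$ for which the probability in (A7) is at least $1/2$. ∎

### A.5 Proof of Theorem 4

Take $d=\max(r,\lceil2\kappa^2\rceil)$ and $N=pqT$. Encode an integer $j$ by a prefix-free code of length $O\{1+\log(1+|j|)\}$. We use two kinds of rounding.

*Fine rounding* is to the grid $N^{-4}\mathbb Z$. For a variable with bounded mean absolute value, it costs $O(\log N)$ expected bits.

*Coarse rounding* with step $h$ moves each coordinate independently to one of its two neighbors in $h\mathbb Z$, preserving the mean. Each error has variance at most $h^2$. A vector $y$ with $O(p)$ entries costs $O(p+\|y\|^2/h^2)$ bits. A zero step will occur only for a zero vector.

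*The message.* Let $P_i=\sum_{j\le k}v_{ij}v_{ij}^\top$ and $h_i^2=p^{-1}\sum_{j>k}\lambda_{ij}$. For each $l\le L$, node $i$ sends two independent coarse roundings of each of the following:

- $z_{il}$, with step $\|z_{il}\|/\sqrt p$;
- $(I-P_i)\tilde x_{il}$, with step $h_i$.

It finely rounds the steps, the leading $k$ eigenpairs, $z_i(\tau_i)$, the last $r$ sketches, and the coefficients $v_{ij}^\top\tilde x_{il}$ for $j\le k$ and $l\le L$. Sketches use the local bases of Section 2.3.

Given the data, $\mathbb E\|(I-P_i)\tilde x_{il}\|_F^2=ph_i^2$. Also $\mathbb E|x|^2\le c$ on $\mathcal P$. Since $\log N\le p$, the expected length is at most $c(p\log N+pL)$. For large $c_1$, the choice $L=\lfloor B/(c_1p)\rfloor\ge1$ meets the budget.

*The effect of fine rounding.* Place corresponding contributions of the nodes side by side. Each resulting matrix has bounded mean square norm, and fine rounding changes it by $O(\sqrt{ps}\,N^{-4})$ in root mean square. Hence $\hat G$, $\mathcal H$ for given $\hat U_1$, and $\hat M$ for given $\hat Q$ change by $O_p(N^{-3})$.

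These changes are negligible because $\epsilon\ge1/N$. The change in $\mathcal H$ is absorbed into $\Xi$, and (A4) still holds.

*The effect of coarse rounding.* Denote the two decoded copies by primes. In (2.2), the server uses the symmetric parts of $z'_{il}(z''_{il})^\top$ and $\tilde x'_l\hat Q(\tilde x''_l)^\top$. The conditional mean is still $M$.

Let $\Omega$ be $U$ or $I_p$, with $j$ columns. Given $z$,
$$\mathbb E\|z'(z'')^\top\Omega\|_F^2\le2\|z\|^2\big(\|\Omega^\top z\|^2+j\|z\|^2/p\big).$$
So the second-moment bounds of Lemma 5 persist, up to a factor of four.

For a sketch with rounding errors $\xi',\xi''$, and $b=x\hat Q$, the additional error is
$$Z=\xi'\tilde b^\top+\tilde b(\xi'')^\top+\xi'\hat Q(\xi'')^\top.$$
Its transpose has the same law. The proof of Lemma 3(c) shows that $ph_i^2\le|n_i|^2$. Averaging over the rounding and the sketch therefore gives
$$\mathbb E\|Z\Omega\|_F^2\le c\max_i|n_i|^2\Big\{|\Omega^\top b|^2+\frac jp\big(|b|^2+|n|^2\big)\Big\}.$$

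Lemma 3(a) and (A6) give $|U^\top b|^2\lesssim\gamma$ and $|b|^2+|n|^2\lesssim\min(1,p\gamma)$. The bound is thus $\lesssim(\rho+\eta)\gamma\lesssim\beta$ for $\Omega=U$, and $o_p(1)$ for $\Omega=I_p$. These errors are conditionally centered and independent over $l$, so the conclusions of Step 3 in A.3 are unchanged.

Theorems 1 and 2 therefore hold for the quantized estimators. They hold along every sequence of laws in $\mathcal P$, and hence uniformly. The conditions $q\le p^2T$ and $s\le p^2$ make $1/(pT)^2$ and $s/(p^2qT)$ at most $1/(qT)$.

Returning $\hat R_1$ if $sL\le p$, and $\hat R_2$ otherwise, gives the stated rate. When $\overline m=O(m)$, it matches Theorem 3. ∎

### A.6 Proof of Theorem 5

The rescaled data have factors $F_t/\sqrt T$, and satisfy Assumption 2 with $\sigma^2=\kappa/T$. For any $a>0$, there is a constant $\kappa'\ge\kappa$ such that the bounds of Assumption 1 hold for the rescaled model with probability at least $1-a$, for all large $T$.

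This event depends only on the factors, and the algorithm does not depend on $\kappa'$. For large $T$, Assumption 3 holds with $\kappa'$ and $d=r$. On this event, the conditional proof of Theorem 2 with $L=1$ gives
$$\ell(\hat R_2)\lesssim\frac1{qT^2}+\frac1{T^2}\Big(\frac1{p^2T^2}+\frac1{p^2q^2}+\frac1{p^2mT}+\frac1{pqm}\Big).$$
The second and fourth terms in parentheses are at most $1/q$. Since $a$ is arbitrary, the theorem follows. ∎
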